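\documentclass[pra,aps,11pt,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\hD}{\widehat{D}}
\newcommand{\hE}{\widehat{E}^{u}}

\begin{document}

\title{A short proof of the unextendibility bound on exact key distillation from quantum channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Singh and Wilde proved that the min-geometric unextendible entanglement of a finite-dimensional quantum channel bounds its exact distillable key, its exact distillable entanglement, and its zero-error private and quantum capacities, under one-way LOCC or two-extendible assistance. We give a short proof of this result from the definitions. The proof follows one positive operator through the protocol and bounds its trace from both sides. It uses the spectral theorem and H\"older's inequality for numbers. It needs no data-processing inequality, no additivity or chain rule for a divergence, and no structure theorem for private states. The same argument gives the exact-distillation bounds of Singh and Wilde for bipartite semicausal channels, and a weighted version gives their probabilistic bounds. As a by-product, we express the min-geometric unextendible entanglement of a point-to-point channel as a semidefinite program.
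\end{abstract}

\maketitle

\section{Introduction}

A secret key shared by Alice and Bob cannot also be shared with a third party. Classical messages sent by Alice, on the other hand, can be copied to any number of receivers. The key that a channel generates with local operations and one-way classical communication (one-way LOCC) is therefore limited by how well a second receiver can imitate Bob. The theory of unextendibility~\cite{KDWW,WWW} makes this idea quantitative.

Singh and Wilde~\cite{SW} developed the theory for channels. Their main bound states that $n$ uses of a finite-dimensional channel $\cN$, assisted by a two-extendible superchannel, produce an exact key with $K$ values only if
\begin{equation}\label{eq:main}
 \log_2 K\le n\,\hE_{\min}(\cN),
\end{equation}
where $\hE_{\min}$ is the min-geometric unextendible entanglement~\cite[Proposition~12]{SW}. Their bounds on distillation rates and zero-error capacities~\cite[Corollaries~1--4]{SW} follow from it.

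The proof in~\cite{SW} builds an entanglement monotone from the geometric R\'enyi relative entropy $\hD_\alpha$. It relies on data processing and channel additivity for $\hD_\alpha$~\cite{Mat,FF,KW}, and on a bound for private states~\cite[Proposition~21 and Corollary~22]{WWW} that is derived from their twisting-unitary form~\cite{HHHO}. The shortest route that we know in the literature obtains additivity from the chain-rule proof of Berta and Tomamichel~\cite{BT}. That route still needs data processing for $\hD_\alpha$, its direct-sum property, Matsumoto's reverse test, and the twisting form. Later related converses also use twisting unitaries~\cite{SW25,SHPW,W26} or the operator Jensen inequality~\cite{HW}.

Here we prove~\eqref{eq:main} without constructing a monotone. Run the protocol with a second receiver, and keep only a piece of the state he shares with Alice, chosen to lie in the support of the state Bob shares with her. Each channel use lets us keep a fraction $\lambda$ of this piece, where $-\log_2\lambda$ is the divergence between the two receivers' channels. At the end the piece lies in the support of a private state, which forces its trace to be at most $K^{-2}$. Hence $\lambda^n\le K^{-2}$. The divergence is only ever evaluated on the two outputs of one channel use with a common input, where it is bounded by definition. Table~\ref{tab:compare} shows what is saved.

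\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
Step & Earlier proofs & This proof\\
\hline\hline
From $n$ uses to one & Additivity or chain rule for $\hD_\alpha$ & Lemma~\ref{lem:large}, used $n$ times\\
Passing through the decoder & Data processing for $\hD_\alpha$ & Positivity of the decoder\\
Bounding the key & Twisting form of private states & Definition of privacy\\
\hline
\end{tabular}
\caption{Ingredients in proofs of~\eqref{eq:main}.}
\label{tab:compare}
\end{table}

Several ingredients have precedents. The operator in Lemma~\ref{lem:large} is the shorted operator, or absolutely continuous part~\cite{And,Ando}. It is built from the same spectral decomposition as Matsumoto's reverse test~\cite{Mat}, and its trace appears in~\cite{SW} as the formula for the order-zero divergence. Feeding a common input to both channels is also the idea of~\cite{BT}, to which the weighted argument in Appendix~\ref{app:prob} is close. Fang and Liu~\cite{FL} track the weight of a free component of a resource in a similar spirit. The constant $K^{-2}$ in Lemma~\ref{lem:small} is due to~\cite{WWW}, and its flagged version to~\cite{SW24}. Our contributions are the observation that a single operator can replace the monotone, and a direct proof of Lemma~\ref{lem:small}.

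The remaining sections cover the following:
\begin{itemize}
\item Sections~\ref{sec:prelim} and~\ref{sec:ext}: Notation and the definitions from~\cite{SW}.
\item Section~\ref{sec:key}: Proof of~\eqref{eq:main} and of the four bounds in~\cite[Table~I]{SW}.
\item Section~\ref{sec:bip}: The four bounds for bipartite semicausal channels in~\cite[Table~II]{SW}.
\item Section~\ref{sec:sdp}: A semidefinite program for $\hE_{\min}$ of a point-to-point channel.
\end{itemize}
The proof of~\eqref{eq:main} uses nothing that comes after Section~\ref{sec:key}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Quantum states and channels}

All systems are finite dimensional, and identity operators and identity channels are often left implicit. For positive semidefinite $X$ and $Y$, we write $X\ll Y$ if the support of $X$ lies in that of $Y$. Equivalently, $X\le cY$ for some $c>0$. The relations $\le$ and $\ll$ are both transitive, and every positive linear map preserves them.

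\subsection{Quantum superchannels}

A superchannel acts on a channel $\cN_{A\to B}$ as $\Theta(\cN)=\cD\circ\cN\circ\cE$, where the pre-processing channel $\cE$ and the post-processing channel $\cD$ are joined by a memory~\cite{CDP}. Its associated channel is $\cQ^\Theta\coloneqq\cD\circ\cE$, composed over the memory only, so that $A$ is an output and $B$ an input.

The channel $\cQ^\Theta$ determines $\Theta$~\cite{CDP,Gour}. Indeed, the maps $\Tr[Y_A(\cdot)]Z_B$ span all linear maps from $A$ to $B$, and $\Theta$ sends such a map to $\Tr_A[Y_A\,\cQ^\Theta((\cdot)\otimes Z_B)]$.

\subsection{Private states}

Alice holds $S=CC'$ and Bob holds $T=DD'$. The key systems $C$ and $D$ have dimension $K$, and the shields $C'$ and $D'$ are arbitrary. Write $P^k\coloneqq|k\rangle\!\langle k|$. A state $\gamma_{ST}$ is \emph{private with $K$ key values}~\cite{HHHO} if measuring $C$ and $D$ gives equal, uniformly distributed outcomes that are independent of a purifying system. That is, for one (equivalently, every) purification $|\varphi\rangle_{STE}$, for all $k,l$, and for every operator $\Lambda_E$,
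\begin{equation}\label{eq:private}
 \langle\varphi|P^k_C\otimes P^l_D\otimes\Lambda_E|\varphi\rangle
 =\frac{\delta_{kl}}{K}\,\langle\varphi|\Lambda_E|\varphi\rangle .
\end{equation}
The maximally entangled state $\Phi^K_{CD}$ is an example, with trivial shields.

\section{Two-extendibility and unextendible entanglement}\label{sec:ext}

\subsection{Two-extendible superchannels}

Subscripts $1$ and $2$ label two copies of Bob's systems. A pair of states $(\omega,\tau)$ on $ST$ is \emph{compatible} if they are the $ST_1$ and $ST_2$ marginals of one state on $ST_1T_2$. A pair of channels $(\cN,\cM)$ from $A$ to $B$ is \emph{compatible} if $\cN=\Tr_{B_2}\circ\cP$ and $\cM=\Tr_{B_1}\circ\cP$ for some joint channel $\cP_{A\to B_1B_2}$.

A superchannel $\Theta_{(A\to B)\to(\hat C\to C'T)}$ is \emph{two-extendible} if there is a superchannel $\Upsilon_{(A\to B_1B_2)\to(\hat C\to C'T_1T_2)}$ such that $\cQ^\Upsilon$ is covariant under exchange of the two copies and
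\begin{equation}\label{eq:twoext}
 \Tr_{T_i}\circ\cQ^\Upsilon=\cQ^\Theta\circ\Tr_{B_i},\qquad i=1,2.
\end{equation}
By covariance, either value of $i$ gives the other. A one-way LOCC superchannel is two-extendible: Alice sends her classical message to both receivers, and each performs Bob's operations.

\subsection{Unextendible entanglement of channels}

For $\alpha\in(0,1)$ and states $\omega$ and $\tau$, put $\tau_\varepsilon\coloneqq\tau+\varepsilon I$ and define
\begin{equation}\label{eq:geo}
 \hD_\alpha(\omega\Vert\tau)\coloneqq\frac{1}{\alpha-1}\log_2\lim_{\varepsilon\to0^+}
 \Tr\!\left[\tau_\varepsilon\left(\tau_\varepsilon^{-1/2}\omega\tau_\varepsilon^{-1/2}\right)^{\alpha}\right].
\end{equation}
The channel quantities of~\cite{SW} are
\begin{align}
 \hD_\alpha(\cN\Vert\cM)&\coloneqq\sup_{\xi_{RA}}\hD_\alpha\big(\cN(\xi_{RA})\Vert\cM(\xi_{RA})\big),\label{eq:chdiv}\\
 \hE_\alpha(\cN)&\coloneqq\tfrac12\inf\big\{\hD_\alpha(\cN\Vert\cM):(\cN,\cM)\text{ compatible}\big\},\label{eq:Eu}\\
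 \hE_{\min}(\cN)&\coloneqq\lim_{\alpha\to0^+}\hE_\alpha(\cN),\label{eq:Emin}
\end{align}
where the supremum is over all states with any reference system $R$. Some displays in~\cite{SW} omit the factor $\frac12$ of the general definition given there. We keep it, which gives the stronger bound.

\section{Exact distillable key of a channel}\label{sec:key}

In this section we prove~\eqref{eq:main}. The operator that we follow through the protocol is of the following kind.

\begin{definition}
A \emph{part} of a pair $(\omega,\tau)$ of positive semidefinite operators is an operator $X$ such that $0\le X\le\tau$ and $X\ll\omega$.
\end{definition}

\subsection{Lower and upper bounds on parts}

\begin{lemma}\label{lem:large}
For $\alpha\in(0,1)$, every pair of states $(\omega,\tau)$ has a part $X$ with $\Tr[X]\ge2^{-\hD_\alpha(\omega\Vert\tau)}$.
\end{lemma}

\begin{proof}
Let $Z\coloneqq\tau_\varepsilon^{-1/2}\omega\tau_\varepsilon^{-1/2}$ have nonzero eigenvalues $z_x$ with spectral projections $E_x$, and set
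\begin{equation}
 X_\varepsilon\coloneqq\tau_\varepsilon^{1/2}\Big(\sum_xE_x\Big)\tau_\varepsilon^{1/2}.
\end{equation}
Since $\sum_xE_x\le I$ and $\sum_xE_x\ll Z$, this is a part of $(\omega,\tau_\varepsilon)$. The numbers $t_x\coloneqq\Tr[\tau_\varepsilon E_x]$ satisfy $\sum_xt_xz_x=\Tr[\omega]=1$ and $\sum_xt_x=\Tr[X_\varepsilon]$. By H\"older's inequality,
\begin{equation}
 \Tr[\tau_\varepsilon Z^\alpha]=\sum_x(t_xz_x)^\alpha\,t_x^{1-\alpha}\le(\Tr[X_\varepsilon])^{1-\alpha}.
\end{equation}
Any limit point $X$ of the bounded family $X_\varepsilon$, as $\varepsilon\to0^+$, is a part of $(\omega,\tau)$ and has the required trace by~\eqref{eq:geo}.
\end{proof}

\begin{lemma}\label{lem:small}
If $(\gamma,\tau)$ is a compatible pair of states and $\gamma$ is private with $K$ key values, then every part $X$ of $(\gamma,\tau)$ has $\Tr[X]\le K^{-2}$.
\end{lemma}

\begin{proof}
Let $\Pi$ project onto the support of $\gamma$. Every vector $v$ in this support has the form $\langle e|_E|\varphi\rangle$, where $\varphi$ purifies $\gamma$. Taking $\Lambda=|e\rangle\!\langle e|$ in~\eqref{eq:private} gives $\Vert P^k_CP^l_Dv\Vert^2=\delta_{kl}\Vert v\Vert^2/K$. Hence
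\begin{equation}\label{eq:support}
 P^k_C\Pi=P^k_D\Pi=P^k_CP^k_D\Pi,\qquad \Vert\Pi P^k_C\Vert^2=\Vert P^k_C\Pi\Vert^2=1/K.
\end{equation}
Now let $\varphi$ purify a state on $ST_1T_2$ with marginals $\gamma$ and $\tau$. It is a purification of $\gamma_{ST_1}$ whose purifying system contains $T_2$. We have $\Tr[X]=\Tr[\Pi X]\le\Tr[\Pi\tau]$, and
\begin{equation}
 \Tr[\Pi\tau]
 =\sum_k\big\Vert\Pi_{ST_2}P^k_{D_1}\varphi\big\Vert^2
 =\sum_k\big\Vert\Pi_{ST_2}P^k_{C}\varphi\big\Vert^2
 \le\frac1K\sum_k\big\Vert P^k_CP^k_{D_2}\varphi\big\Vert^2
 =\frac1{K^2}.
\end{equation}
The first equality holds because the projections $P^k_{D_1}$ sum to $I$ and commute with $\Pi_{ST_2}$. The second follows from~\eqref{eq:support} on $ST_1$, since $\Pi_{ST_1}\varphi=\varphi$. The inequality follows from~\eqref{eq:support} on $ST_2$, which gives $\Pi P^k_C=(\Pi P^k_C)(P^k_CP^k_{D_2})$. The last equality is~\eqref{eq:private} with $\Lambda=P^k_{D_2}$, summed over $l$ and $k$.
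\end{proof}

\subsection{The upper bound}

\begin{theorem}[{\cite[Proposition~12]{SW}}]\label{thm:main}
Let $\cN_{A\to B}$ be a channel, $\Theta_{(A^n\to B^n)\to(\hat C\to C'T)}$ a two-extendible superchannel, and $\psi_{C\hat C}$ a state. If $\gamma\coloneqq\Theta(\cN^{\otimes n})(\psi)$ is private with $K$ key values, then
\begin{equation}
 \log_2K\le n\,\hE_{\min}(\cN).
\end{equation}
\end{theorem}

\begin{proof}
Fix $\alpha\in(0,1)$ and a compatible pair $(\cN,\cM)$ with joint channel $\cP$, and put $\lambda\coloneqq2^{-\hD_\alpha(\cN\Vert\cM)}$. By~\eqref{eq:Eu} and~\eqref{eq:Emin}, it suffices to show that $\lambda^n\le K^{-2}$. We may assume $\lambda>0$.

The two sides of~\eqref{eq:twoext} are the channels associated with the superchannels $\Tr_{T_i}\circ\Upsilon(\cdot)$ and $\Theta(\Tr_{B_i^n}\circ(\cdot))$, so these superchannels are equal. Therefore $\gamma$ and $\tau\coloneqq\Theta(\cM^{\otimes n})(\psi)$ are the two marginals of $\Upsilon(\cP^{\otimes n})(\psi)$, and $(\gamma,\tau)$ is compatible.

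Let $\cE$ and $\cD$ be the pre-processing and post-processing of $\Theta$, and let $\cN_j$ and $\cM_j$ act on the $j$th input. Start with $X_0\coloneqq\cE(\psi)$. Given $X_{j-1}$, feed the state $X_{j-1}/\Tr[X_{j-1}]$ to $\cN_j$ and to $\cM_j$, apply Lemma~\ref{lem:large} to the two outputs, and multiply the resulting part by $\Tr[X_{j-1}]$. By~\eqref{eq:chdiv}, with all other systems as the reference, this gives an operator $X_j$ with
\begin{equation}\label{eq:step}
 0\le X_j\le\cM_j(X_{j-1}),\qquad X_j\ll\cN_j(X_{j-1}),\qquad \Tr[X_j]\ge\lambda\Tr[X_{j-1}].
\end{equation}
Channels preserve $\le$, $\ll$, and the trace. So $\cD(X_n)$ is a part of $(\gamma,\tau)$ with trace at least $\lambda^n$, and Lemma~\ref{lem:small} gives $\lambda^n\le K^{-2}$.
\end{proof}

\subsection{Distillable entanglement and zero-error capacities}

The four one-shot quantities of~\cite{SW} are each the largest $\log_2K$ for which an allowed superchannel $\Theta$ achieves a given goal. For the exact distillable key, $\Theta(\cN)(\psi)$ must be private with $K$ key values for some $\psi$. For the exact distillable entanglement, it must equal $\Phi^K$. For the zero-error quantum capacity, $\Theta(\cN)$ must be the $K$-dimensional identity channel.

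For the zero-error private capacity, each of $K$ inputs $|m\rangle_{\hat C}$ must give $D=m$ with certainty and leave the eavesdropper in a state independent of $m$. We take the outputs $C'$ and $D'$ of $\Theta$ to be whatever else remains in the two secure laboratories, and we give the eavesdropper the environment of $\Theta(\cN)$. A one-way LOCC code takes this form when the parties keep the dilations of their local operations. The eavesdropper then holds the channel environment and the public message. For two-extendible assistance, the eavesdropper is described informally in~\cite{SW}, where the task is identified with exact key distillation; the above is our precise reading.

\begin{corollary}[{\cite[Corollaries~1--4]{SW}}]\label{cor:four}
Let $G$ be any of these four one-shot quantities, with one-way LOCC or two-extendible assistance. Then $\frac1nG(\cN^{\otimes n})\le\hE_{\min}(\cN)$ for all $n\ge1$. The same bound therefore holds for the asymptotic rate $\liminf_{n}\frac1nG(\cN^{\otimes n})$.
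\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} covers the two distillation tasks, since $\Phi^K$ is private. For the communication tasks take $\psi=\Phi^K_{C\hat C}$. An identity channel then outputs $\Phi^K$. For a private code, let $V$ be an isometric extension of $\Theta(\cN^{\otimes n})$. The output is purified by $K^{-1/2}\sum_m|m\rangle_C\otimes V|m\rangle$, which satisfies~\eqref{eq:private} by correctness and secrecy.
\end{proof}

\section{Bipartite quantum channels}\label{sec:bip}

Now let Alice and Bob start with a state $\rho_{\hat C\hat D}$ and use a semicausal channel $\cN_{AB\to A'B'}$, that is, one that does not signal from Bob to Alice.

\subsection{Bipartite two-extendible superchannels}

A pair $(\cN,\cM)$ of bipartite channels is \emph{compatible} if some channel $\cP_{AB_1B_2\to A'B_1'B_2'}$ satisfies
\begin{equation}\label{eq:bipcompat}
 \Tr_{B_2'}\circ\cP=\cN\otimes\Tr_{B_2},\qquad \Tr_{B_1'}\circ\cP=\cM\otimes\Tr_{B_1}.
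\end{equation}
Equations~\eqref{eq:chdiv}--\eqref{eq:Emin} then define $\hE_\alpha(\cN)$ and $\hE_{\min}(\cN)$. The same infimum over compatible pairs of states defines $\hE_\alpha(\rho)$ and $\hE_{\min}(\rho)$.

A superchannel $\Theta_{(AB\to A'B')\to(\hat C\hat D\to ST)}$ is \emph{two-extendible}~\cite{SW} if there is an exchange-covariant superchannel $\Upsilon$, with two copies of each of Bob's systems, such that for $i=1,2$,
\begin{align}
 \Tr_{T_i}\circ\cQ^\Upsilon&=\Tr_{T_i}\circ\cQ^\Upsilon\circ\cR_{B_i'},\label{eq:ns}\\
 \Tr_{B_iT_i}\circ\cQ^\Upsilon&=\cQ^\Theta\otimes\Tr_{B_i'\hat D_i}.\label{eq:marg}
\end{align}
Here $\cR$ discards its input and prepares a fixed state. One-way LOCC superchannels are again included.

\begin{lemma}\label{lem:bip}
If $(\rho,\sigma)$ and $(\cN,\cM)$ are compatible and $\Theta$ is two-extendible, then the pair $\big(\Theta(\cN^{\otimes n})(\rho),\,\Theta(\cM^{\otimes n})(\sigma)\big)$ is compatible.
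\end{lemma}

\begin{proof}
Tensor powers preserve~\eqref{eq:bipcompat}, so we may take $n=1$. A superchannel is determined by its associated channel, and so
\begin{equation}
 \Tr_{T_2}\circ\Upsilon(\cP)
 =\Tr_{T_2}\circ\Upsilon(\cR_{B_2'}\circ\cP)
 =\Tr_{T_2}\circ\Upsilon(\cN\otimes\cR_{B_2\to B_2'})
 =\Theta(\cN)\otimes\Tr_{\hat D_2},
\end{equation}
where the three equalities follow from~\eqref{eq:ns}, \eqref{eq:bipcompat}, and~\eqref{eq:marg}, respectively. In the same way, $\Tr_{T_1}\circ\Upsilon(\cP)=\Theta(\cM)\otimes\Tr_{\hat D_1}$. Now apply $\Upsilon(\cP)$ to a state with marginals $\rho$ and $\sigma$.
\end{proof}

\begin{remark}
This proof, like the second paragraph of the proof of Theorem~\ref{thm:main}, shows that $\Theta$ maps compatible pairs of channels to compatible pairs. Any generalized channel divergence contracts under $\Theta$, because $\cE$ only restricts the inputs and $\cD$ is covered by data processing. These two facts give the monotonicity theorems~\cite[Theorems~5 and~7]{SW}, as in that paper. We do not use those theorems.
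\end{remark}

\subsection{Distillation from a state-channel pair}

Both statements below include entanglement distillation as the case $\gamma=\Phi^K$. In both, $\rho$ is a bipartite state, $\cN$ is a semicausal channel, $\Theta$ is two-extendible, and $\gamma$ is private with $K$ key values.

\begin{proposition}[{\cite[Propositions~19 and~21]{SW}}]\label{prop:exact}
If $\Theta(\cN^{\otimes n})(\rho)=\gamma$, then
\begin{equation}
 \log_2K\le\hE_{\min}(\rho)+n\,\hE_{\min}(\cN).
\end{equation}
\end{proposition}

\begin{proof}
Fix $\alpha\in(0,1)$ and compatible pairs $(\rho,\sigma)$ and $(\cN,\cM)$ with finite divergences. Run the recursion~\eqref{eq:step} from $X_0\coloneqq\cE(X)$, where $X$ is the part of $(\rho,\sigma)$ given by Lemma~\ref{lem:large}. Then $\cD(X_n)$ is a part of the compatible pair in Lemma~\ref{lem:bip}, so Lemma~\ref{lem:small} gives $2^{-\hD_\alpha(\rho\Vert\sigma)}\lambda^n\le K^{-2}$. Optimize over $\sigma$ and $\cM$, and let $\alpha\to0^+$.
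\end{proof}

The Belavkin--Staszewski relative entropy is $\hD(\omega\Vert\tau)\coloneqq\Tr[\omega\log_2(\omega^{1/2}\tau^{-1}\omega^{1/2})]$ if $\omega\ll\tau$, and $+\infty$ otherwise. Inverses and logarithms are taken on supports. Using $\hD$ in place of $\hD_\alpha$ in~\eqref{eq:chdiv} and~\eqref{eq:Eu} defines $\hE(\cN)$, and $\hE(\rho)$ is defined likewise.

\begin{proposition}[{\cite[Propositions~18 and~20]{SW}}]\label{prop:prob}
Suppose that
\begin{equation}
 \Theta(\cN^{\otimes n})(\rho)=p\,|1\rangle\!\langle1|_F\otimes\gamma+(1-p)\,|0\rangle\!\langle0|_F\otimes\kappa,
\end{equation}
where $p\in[0,1]$, $\kappa$ is any state, and Alice holds the flag $F$. Then
\begin{equation}
 p\log_2K\le\hE(\rho)+n\,\hE(\cN).
\end{equation}
\end{proposition}

\begin{proof}
The proof is in Appendix~\ref{app:prob}.
\end{proof}

\section{Semidefinite program for the min-geometric unextendible entanglement}\label{sec:sdp}

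Singh and Wilde note that no semidefinite program was known for $\hE_{\min}$~\cite[Section~VIII]{SW}. The conditions defining a part are semidefinite, and they lead to such a program. Let $\Gamma^{\cN}_{RB}\coloneqq\sum_{i,j}|i\rangle\!\langle j|_R\otimes\cN(|i\rangle\!\langle j|)$ be the Choi operator of $\cN$, and let $\Pi^{\cN}$ project onto its support.

\begin{proposition}\label{prop:sdp}
For every point-to-point channel $\cN_{A\to B}$, the number $2^{-2\hE_{\min}(\cN)}$ is the maximum of $\lambda\ge0$ over operators $\Gamma_{RB_1B_2}\ge0$ and $Y_{RB}\ge0$ subject to
\begin{equation}\label{eq:sdp}
 \Tr_{B_2}[\Gamma]=\Gamma^{\cN},\qquad Y\le\Tr_{B_1}[\Gamma],\qquad
 Y=\Pi^{\cN}Y\Pi^{\cN},\qquad \Tr_B[Y]\ge\lambda I_R .
\end{equation}
\end{proposition}

\begin{proof}
The proof is in Appendix~\ref{app:sdp}.
\end{proof}

\section{Conclusion}

\subsection{Summary}

We derived the bound of Singh and Wilde on exact key distillation, in finite dimensions and with two-extendible assistance, from two estimates on the trace of one operator. H\"older's inequality gives the lower estimate $\lambda^n$, and the definition of privacy gives the upper estimate $K^{-2}$. The method also recovers their bounds for bipartite semicausal channels and yields a semidefinite program for the point-to-point bound.

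\subsection{Future directions}

Support inclusion is not stable under small perturbations, so our argument says nothing about approximate keys. A robust notion of a part might simplify the finite-error converses of~\cite{SW25,SHPW}. It is also natural to ask whether following parts for several additional receivers gives tighter bounds under $k$-extendible assistance.

\appendix

\section{Proof of Proposition~\ref{prop:prob}}\label{app:prob}

A \emph{weighted part} of a pair of states $(\omega,\tau)$ is a finite family of nonzero operators $W_x\ge0$ and numbers $r_x>0$ such that
\begin{equation}
 \sum_xW_x=\omega,\qquad \sum_xW_x/r_x\le\tau .
\end{equation}
Its \emph{cost} is $\sum_x\Tr[W_x]\log_2r_x$.

If $\omega\ll\tau$, there is a weighted part of cost $\hD(\omega\Vert\tau)$; this is a form of Matsumoto's construction~\cite{Mat}. To see it, put $L\coloneqq\tau^{-1/2}\omega^{1/2}$. The operator $L^\dagger L=\omega^{1/2}\tau^{-1}\omega^{1/2}$ has the same support as $\omega$. Let $r_x$ be its nonzero eigenvalues and $E_x$ their spectral projections, and set $W_x\coloneqq\omega^{1/2}E_x\omega^{1/2}$. These operators sum to $\omega$ and have the stated cost. Moreover,
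\begin{equation}
 \sum_xW_x/r_x=\tau^{1/2}L(L^\dagger L)^{-1}L^\dagger\tau^{1/2}\le\tau,
\end{equation}
because $L(L^\dagger L)^{-1}L^\dagger$ is a projection.

Fix compatible pairs $(\rho,\sigma)$ and $(\cN,\cM)$ with finite $\hD$. We carry a weighted part of $(\rho,\sigma)$ of cost $\hD(\rho\Vert\sigma)$ through the protocol. At $\cE$ and $\cD$, apply the channel to each $W_x$, which leaves the cost unchanged. At the $j$th channel use, apply the construction above to the outputs of $\cN_j$ and $\cM_j$ on $W_x/\Tr[W_x]$, and rescale. This gives $W_{xy}$ and $s_{xy}$ with
\begin{gather}
 \sum_yW_{xy}=\cN_j(W_x),\qquad \sum_yW_{xy}/s_{xy}\le\cM_j(W_x),\\
 \sum_y\Tr[W_{xy}]\log_2s_{xy}\le\Tr[W_x]\,\hD(\cN\Vert\cM).
\end{gather}
The family $(W_{xy},r_xs_{xy})$ is a weighted part of the new pair, and the cost has grown by at most $\hD(\cN\Vert\cM)$. The final pair $(\omega,\tau)$ thus has a weighted part $(W_x,r_x)$ of cost
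\begin{equation}
 c\le\hD(\rho\Vert\sigma)+n\,\hD(\cN\Vert\cM).
\end{equation}

The operator $X\coloneqq\sum_xW_x/r_x$ is a part of $(\omega,\tau)$, and this pair is compatible by Lemma~\ref{lem:bip}. Write $Y^{(f)}\coloneqq\langle f|_FY|f\rangle_F$ for $f\in\{0,1\}$. Since Alice holds $F$, the flag has the same distribution in $\omega$ and $\tau$, so $\Tr[X^{(0)}]\le1-p$. If $p>0$, conditioning the joint state on $F=1$ shows that $(\gamma,\tau^{(1)}/p)$ is compatible, and $X^{(1)}/p$ is a part of it. Lemma~\ref{lem:small} gives $\Tr[X^{(1)}]\le pK^{-2}$, which also holds if $p=0$.

The numbers $\Tr[W^{(f)}_x]$ form a probability distribution on pairs $(x,f)$. By concavity of the logarithm,
\begin{equation}
 2p\log_2K-c=\sum_{x,f}\Tr[W^{(f)}_x]\log_2\frac{K^{2f}}{r_x}
 \le\log_2\!\big(\Tr[X^{(0)}]+K^2\Tr[X^{(1)}]\big)\le0 .
\end{equation}
Optimizing over $\sigma$ and $\cM$ proves the proposition.

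\section{Proof of Proposition~\ref{prop:sdp}}\label{app:sdp}

The feasible set of~\eqref{eq:sdp} is nonempty and compact. Let $\lambda^*$ be the maximum.

We first show that $\lambda^*\ge2^{-2\hE_{\min}(\cN)}$. The construction of $X$ in Lemma~\ref{lem:large} applies to any positive semidefinite pair, and it gives the largest part. Indeed, if $X'$ is any part, then $\tau_\varepsilon^{-1/2}X'\tau_\varepsilon^{-1/2}$ is at most $I$ and is supported within the support of $Z$. It is therefore at most $\sum_xE_x$, so $X'\le X_\varepsilon$ for every $\varepsilon>0$.

Fix $\alpha\in(0,1)$ and a compatible pair $(\cN,\cM)$. Let $\Gamma$ be the Choi operator of a joint channel, let $Y$ be the largest part of $(\Gamma^{\cN},\Gamma^{\cM})$, and put $\lambda\coloneqq2^{-\hD_\alpha(\cN\Vert\cM)}$. For a positive definite state $\eta_R$, the states $\eta^{1/2}\Gamma^{\cN}\eta^{1/2}$ and $\eta^{1/2}\Gamma^{\cM}\eta^{1/2}$ are the outputs of $\cN$ and $\cM$ on a common input. By Lemma~\ref{lem:large}, they have a part $X$ with $\Tr[X]\ge\lambda$. Maximality gives $\eta^{-1/2}X\eta^{-1/2}\le Y$, and so $\Tr[\eta_RY]\ge\lambda$. As $\eta$ is arbitrary, $\Tr_B[Y]\ge\lambda I$. Thus $(\Gamma,Y,\lambda)$ is feasible. Optimize over $\cM$ and let $\alpha\to0^+$.

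For the converse, take an optimal triple $(\Gamma,Y,\lambda^*)$. Let $\cM$ and $\mathcal{L}$ be the completely positive maps with Choi operators $\Tr_{B_1}[\Gamma]$ and $Y$, and choose $c>0$ with $Y\le c\,\Gamma^{\cN}$. The pair $(\cN,\cM)$ is compatible. For any input state $\xi$, including a reference system, put $\omega\coloneqq\cN(\xi)$, $\tau\coloneqq\cM(\xi)$, and $X\coloneqq\mathcal{L}(\xi)$. Then $0\le X\le\tau$, $X\le c\,\omega$, and $\Tr[X]\ge\lambda^*$.

The operator $H\coloneqq\tau_\varepsilon^{-1/2}X\tau_\varepsilon^{-1/2}$ satisfies $0\le H\le I$ and $H\le cZ$, with $Z$ as in Lemma~\ref{lem:large}. The L\"owner--Heinz theorem~\cite[Theorem~V.1.9]{Bhatia} states that $0\le U\le V$ implies $U^\alpha\le V^\alpha$ for $\alpha\in(0,1)$. Hence $H\le H^\alpha\le c^\alpha Z^\alpha$, and
\begin{equation}
 \lambda^*\le\Tr[\tau_\varepsilon H]\le c^\alpha\Tr[\tau_\varepsilon Z^\alpha].
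\end{equation}
Letting $\varepsilon\to0^+$ and taking the infimum over $\xi$ gives
\begin{equation}
 \lambda^*\le c^\alpha\,2^{-(1-\alpha)\hD_\alpha(\cN\Vert\cM)}\le c^\alpha\,2^{-2(1-\alpha)\hE_\alpha(\cN)} .
\end{equation}
Since $c$ does not depend on $\alpha$, the limit $\alpha\to0^+$ gives $\lambda^*\le2^{-2\hE_{\min}(\cN)}$.

\end{document}
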